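# An accuracy-preserving reduction of smooth nonconvex optimization to bound-constrained quadratic programming, and the total cost of cubic regularization

Claude

*Autonomous unpublished manuscript*

We study the time, rather than the number of evaluations, needed to reduce the norm of the projected gradient of a nonconvex function below $\epsilon$. We show that every problem on the unit cube whose objective has a Lipschitz continuous gradient and is given by a Boolean circuit can be transformed, in polynomial time, into a bound-constrained quadratic program. The tolerance shrinks only by a factor polynomial in the input length. Up to such factors, the best exponent of $1/\epsilon$ is therefore the same for quadratic objectives, for objectives with Lipschitz Hessian and for objectives with Lipschitz gradient. It is also the same for convex subsets of the cube with a computable projector. These results are unconditional. Under a stated hypothesis on the cost of verifiable sequential computations, the common exponent is two, so that the $\mathcal O(\epsilon^{-3/2})$ evaluation bound of cubic regularization has no counterpart in running time for this measure. For the weaker criticality measure $\chi$, the same hypothesis gives an exponent of at least $1$ for quadratics and at least $3/2$ for objectives with Lipschitz Hessian.

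*Keywords*: nonlinear optimization; convex constraints; quadratic programming; cubic regularization; exact penalty; worst-case complexity.

## 1. Introduction

Cubic regularization finds an $\epsilon$-critical point of a function with Lipschitz Hessian in $\mathcal O(\epsilon^{-3/2})$ evaluations (Nesterov & Polyak, 2006), whereas order $\epsilon^{-2}$ evaluations may be needed when only the gradient is Lipschitz continuous (Carmon *et al.*, 2020). Without constraints the gain is also a gain in time, because each step is computable in polynomial time. Cartis *et al.* (2012) extended the evaluation bound to convex constraints. They stressed that their count omits the work spent on the constrained subproblems, and left the total cost open. Does the improved exponent survive when all the work is counted, at least for simple bounds?

Several recent results bear on this question. Hamaguchi *et al.* (2026) show that $\mathcal O(\epsilon^{-3/2})$ evaluations also suffice to make the projected gradient small. They prove too that deterministic methods may need order $\epsilon^{-2}$ projections, and deterministic first-order methods order $\epsilon^{-2}$ gradients, even for quadratics. These are oracle bounds, in a dimension that grows with $1/\epsilon$, and they do not limit an algorithm that reads the data of a quadratic program.

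For such algorithms, Fearnley *et al.* (2025) proved that finding a critical point of a quadratic on a box is complete for the complexity class CLS; see also Deligkas *et al.* (2026). Their reduction simulates a circuit using weights that decrease geometrically from gate to gate. It thus needs a tolerance exponentially small in the circuit's size, and does not determine the power of $1/\epsilon$. Kontogiannis *et al.* (2026) ask whether cubic regularization can attain $\mathcal O(\epsilon^{-3/2})$ polynomial-time iterations under linear constraints. They show that it can if the Hessians have at most one negative eigenvalue, and that the standard step is CLS-hard with two. This leaves open whether some other step, or some other method, attains the bound.

We show that simple bounds remove the whole computational benefit of smoothness beyond a Lipschitz gradient, when criticality is measured by the projected gradient. Our main result, Theorem 3.7, converts any objective with Lipschitz gradient on the unit cube, given by a circuit, into a quadratic on a unit cube. Every approximate critical point of the quadratic yields one of the original objective, and the loss in accuracy is polynomial in the input length instead of exponential. An algorithm solving bound-constrained quadratic programs in $\mathcal O(\epsilon^{-3/2})$ polynomial-time iterations would therefore give the same exponent for all these objectives, most of which have no continuous Hessian.

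A positive lower bound on the exponent would imply $\mathrm P\ne\mathrm{NP}$, so its value can at present be determined only conditionally. We assume that a verifiable computation of $T$ sequential steps cannot in general be completed in time $T^\beta$ with $\beta<1$, up to polynomial factors in its description (AS3 below). The exponent is then exactly two, and the projected-gradient method is optimal in this respect among all algorithms.

The choice of measure matters. For the weaker measure $\chi$ used by Cartis *et al.* (2012), we do not exclude a running time of order $\epsilon^{-3/2}$. We show instead that, under AS3, this exponent cannot be improved. For quadratics the corresponding lower bound is one, which is the exponent in the approximation scheme of Ye (1998).

The paper is organized as follows. Section 2 states the problem and outlines the reduction, which is analysed in Section 3. Section 4 derives the consequences for running time, and Section 5 concludes.

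## 2. The problem and the reduction

We consider the problem

$$\min_{x\in\mathcal F}f(x),\tag{2.1}$$

where $\mathcal F\subseteq\mathbb R^n$ is nonempty, closed and convex, with Euclidean projector $P_{\mathcal F}$. Unless stated otherwise, $\mathcal F=[0,1]^n$. Our criticality measures are

$$\rho_f(x)=\|x-P_{\mathcal F}[x-\nabla f(x)]\|,\qquad \chi_f(x)=\max_{x+d\in\mathcal F,\ \|d\|\le1}-\langle\nabla f(x),d\rangle .$$

An instance consists of a tolerance $\epsilon\in(0,1)$, which is a power of two, and a Boolean circuit. It satisfies the following assumptions.

AS1. On the unit cube, $|f|\le1$, $\|\nabla f\|\le1$, and $\nabla f$ is Lipschitz continuous with constant one.

AS2. At each point of $2^{-b}\mathbb Z^n\cap[0,1]^n$, the circuit returns binary fixed-point approximations $\hat f$ and $\hat g$ with $|\hat f-f|\le2^{-b}$ and $\|\hat g-\nabla f\|\le2^{-b}$, where $2^{-b/2}\le\epsilon/(1000n^5)$.

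The constants in AS1 are a normalization, and AS2 asks only for $\mathcal O(\log(n/\epsilon))$ correct digits. We denote the length of the instance in bits by $N$; in particular, $N\ge n$ and $N\ge\log_2(1/\epsilon)$.

Suppose that $\mathcal F$ is a box and let $g=\nabla f(x)$. The $i$th component of $x-P_{\mathcal F}[x-g]$ then has modulus

$$\min(|g_i|,\Delta_i),\tag{2.2}$$

where $\Delta_i$ is the distance from $x_i$ to the bound towards which $-g_i$ points. If $x+d\in\mathcal F$ and $g_id_i<0$, then $|d_i|\le\Delta_i$. Hence

$$-\langle g,d\rangle\le\rho_f(x)\,(\|g\|+\|d\|)\quad\text{whenever }x+d\in\mathcal F.\tag{2.3}$$

Moreover, $d=P_{\mathcal F}[x-g]-x$ satisfies $-\langle g,d\rangle\ge\|d\|^2$. Under AS1 we thus have

$$\rho_f(x)^2\le\chi_f(x)\le2\rho_f(x).\tag{2.4}$$

The reduction has four steps.

---

**Algorithm 2.1. Reduction to a quadratic program.**

**Step 1. Lagrangian.** Construct a piecewise quadratic $E(x,y)$ and a Lipschitz map $Y$ such that $\nabla E(x,Y(x))$ is close to $(\nabla f(x),0)$ (Lemma 3.4).

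**Step 2. Network.** Approximate $Y$ by a well-conditioned triangular system of piecewise linear equations (Lemma 3.5).

**Step 3. Penalty.** Add to $E$ a piecewise quadratic penalty for these equations (Lemma 3.6).

**Step 4. Bounds.** Express the quadratic pieces through bounded slack variables, and rescale (Theorem 3.7).

---

Step 1 is what preserves the accuracy. Because $Y(x)$ is already almost stationary for $E(x,\cdot)$, a penalty parameter of polynomial size suffices, as in the exact penalty of Fletcher (1970).

## 3. Analysis of the reduction

Let $\delta\in(0,1)$ be a power of two, to be chosen last. We call a quantity *moderate* if it is bounded by a polynomial in $N+\log(1/\delta)$ that does not depend on the instance. A rational number is moderate if both its modulus and its encoding length are; its reciprocal need not be. An affine map or a box is moderate if its dimensions and coefficients are.

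All the constructions below take polynomial time. They are nested only a fixed number of times, so the degrees of the polynomials involved remain bounded.

### 3.1 *Gradients generated by quadratic splines*

Write $t_+=\max(t,0)$. A *spline* is a sum of moderately many terms $c\,(\ell(w))_+^2$, with $c$ a moderate rational of either sign and $\ell$ a moderate affine function. Its gradient has a moderate Lipschitz constant on the whole space. Since $t^2=t_+^2+(-t)_+^2$, quadratics with moderate coefficients are splines.

A map on a moderate box $X$ is *admissible* if its dimension, its values and its Lipschitz constant are moderately bounded, and it can be evaluated exactly at rational points in polynomial time. A vector field $G$ on $X$ is *generated* if, for each $\delta$, we can construct a spline $E(x,y)$ and an admissible map $Y$ such that

$$\|\nabla E(x,Y(x))-(G(x),0)\|\le\delta\quad\text{for all }x\in X.\tag{3.1}$$

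We do not require $Y(x)$ to be a minimizer of $E(x,\cdot)$, nor its only stationary point.

Gradients of splines are generated, and so are moderate linear combinations of generated fields. If $\nabla V$ is generated, so is the gradient of $V\circ\ell$ for any moderate affine map $\ell$ into $X$.

The notion is also invariant under scaling. If $r\le1$ is a moderate power of two and $\nabla V$ is generated on $X$, then the gradient of $r^2V(x/r)$ is generated on $rX$, by

$$r^2E(x/r,y/r)\quad\text{and}\quad rY(x/r).\tag{3.2}$$

Indeed, this multiplies the constant terms of the affine functions in $E$ by $r$, and leaves the other coefficients and the Lipschitz constant of $Y$ unchanged.

We obtain oscillation on a small scale by repeated folding, as in Telgarsky (2016). Let $U_r(t)=\operatorname{dist}(t,2r\mathbb Z)$. For $0\le t\le2^pr$, define

$$u_0=t,\qquad h_i=2^{p-i}r,\qquad e_i=u_{i-1}-h_i,\qquad u_i=h_i-|e_i|\qquad(i=1,\dots,p).\tag{3.3}$$

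Then $u_p=U_r(t)$. Since $e_i\equiv\pm t$ modulo $r$, we have

$$|e_i|\ge\operatorname{dist}(t,r\mathbb Z).\tag{3.4}$$

For $t\notin r\mathbb Z$, the signs of the $e_i$ determine, and are determined by, the interval of $\mathbb R\setminus r\mathbb Z$ that contains $t$.

Our first lemma eliminates variables that are either stationary or obtained by folding.

**LEMMA 3.1** Let $Z$ be admissible on $X$, and let $U(x)$ have components $U_k(x)=U_{r_k}(t_k(x))$, where the $t_k$ are moderate affine functions and the $r_k$ are moderate powers of two. Suppose that the gradient of $W(x,u,z)$ is generated on a box containing all points $w(x)=(x,U(x),Z(x))$, and that $\nabla_zW(w(x))=0$. Suppose also that $\nu(x)=\nabla_uW(w(x))$ is admissible and that

$$|\nu_k(x)|\le\kappa\operatorname{dist}(t_k(x),r_k\mathbb Z)\tag{3.5}$$

for a moderate integer $\kappa\ge1$. Then the field

$$\nabla_xW(w(x))+\sum_k\nu_k(x)\nabla U_k(x),$$

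in which terms with $\nu_k(x)=0$ are omitted, is generated on $X$. Either $u$ or $z$ may be absent.

*Proof.* Consider the spline

$$\Pi(\lambda,e)=\frac\kappa4\Big[(e+\lambda/\kappa)\,|e+\lambda/\kappa|-(e-\lambda/\kappa)\,|e-\lambda/\kappa|\Big].$$

Differentiation gives

$$\partial_\lambda\Pi=|e|\quad\text{and}\quad\partial_e\Pi=\lambda\operatorname{sign}(e)\qquad\text{whenever }|\lambda|\le\kappa|e|.\tag{3.6}$$

Let $E$ and $Y$ generate $\nabla W$. We treat each index $k$ in the same way and omit it. Adding a moderate multiple of $2r$ to $t$, we may assume that $0\le t\le2^pr$ on $X$, with $p\ge1$ and $2^pr$ moderate. Introduce variables $u_1,\dots,u_p$ and $\lambda_1,\dots,\lambda_p$, identify $u_p$ with the argument $u$ of $E$, and add to $E$ the spline

$$\sum_{i=1}^p\big[\lambda_i(h_i-u_i)-\Pi(\lambda_i,u_{i-1}-h_i)\big],\qquad u_0=t(x).$$

Give the $u_i$ the values (3.3), and set $z=Z(x)$, $y=Y(w(x))$ and

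$$\lambda_p=\nu(x),\qquad\lambda_{i-1}=-\operatorname{sign}(e_i)\lambda_i .$$

Each $\lambda_i$ equals $\pm\nu$, and the sign can change only where $\nu$ vanishes. It therefore has the Lipschitz constant of $\nu$, and all these values form an admissible map.

By (3.4) and (3.5), formula (3.6) applies. The derivatives of the new spline with respect to the $\lambda_i$ and to $u_1,\dots,u_{p-1}$ are thus zero. Up to the error in (3.1), so are those with respect to $u_p$, $z$ and $y$. Finally, the added terms contribute $-\lambda_1\operatorname{sign}(e_1)\nabla t=\nu\nabla U$ to the gradient in $x$. □

We next generate cubic terms, using the sawtooth expansion of the square employed by Yarotsky (2017).

**LEMMA 3.2** If $\ell_1,\ell_2,\ell_3$ are moderate affine functions, then the gradients of $\ell_1\ell_2\ell_3$ and $\ell_1(\ell_2)_+^2$ are generated on every moderate box.

*Proof.* Let $s\in[0,1]$, and apply Lemma 3.1 with $t=s-r/2$ and $W(u)=\frac12u^2-(u-r/2)_+^2$. Here $\nu=\min(u,r-u)=\operatorname{dist}(t,r\mathbb Z)$, so (3.5) holds. The resulting field is $\operatorname{dist}(s,2r\mathbb Z)-r/2$. Now

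$$s-\sum_{i=0}^{K-1}2^{-i-1}\operatorname{dist}(s,2^{-i}\mathbb Z)$$

is the piecewise linear interpolant of $s^2$ on $2^{-K}\mathbb Z$, and differs from $s^2$ by at most $4^{-K-1}$. Taking $K=\mathcal O(\log(1/\delta))$, we see that the derivative of $s^3$ is generated on $[0,1]$. An affine substitution and the addition of a quadratic extend this to any moderate interval. The first claim follows from

$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3+(a-b-c)^3.$$

For the second, choose a moderate power of two $r\ge2\max|\ell_2|$, so that $U_r(\ell_2)=\operatorname{dist}(\ell_2,r\mathbb Z)=|\ell_2|$. Apply Lemma 3.1 to $W=\ell_1\ell_2u$ with $t=\ell_2$. The function $\nu=\ell_1\ell_2$ satisfies (3.5), so the gradient of $\ell_1\ell_2|\ell_2|$ is generated. It remains to note that $2t_+^2=t^2+t|t|$. □

Let $M$ be the power of two with $n<M\le2n$, and define

$$\sigma(t)=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2,\qquad\Theta(v)=\sigma(4Mv-1)-\sigma(4M(v-1)+2).$$

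On $[0,1]$ we have $0\le\Theta\le1$ and $|\Theta'|\le8M$. The function $\Theta$ vanishes within distance $1/(4M)$ of the endpoints, and equals one at distance at least $1/(2M)$ from both.

A *formula* is an expression tree with moderately many nodes, whose leaves are of the form $v_i$ or $\Theta(v_i)$ and whose operations are $(z,z')\mapsto zz'$ and $z\mapsto1-z$.

**LEMMA 3.3** The gradient of a formula is admissible and generated on the unit cube.

*Proof.* Give each node a variable $z_i$ and a multiplier $\mu_i$, and let $g_i$ be its expression in terms of its children or of $v$. By Lemma 3.2, the gradient of

$$W=z_{\rm root}+\sum_i\mu_i(g_i-z_i)$$

is generated. Let $z_i$ be the value of node $i$, let $\mu_{\rm root}=1$, and let $\mu_j=\mu_i\,\partial g_i/\partial z_j$ for each child $j$ of $i$. Then $W$ is stationary in $(z,\mu)$, and $\nabla_vW=\sum_{\rm leaves}\mu_i\nabla g_i$ is the gradient of the formula.

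Each $z_i$ lies in $[0,1]$, and its Lipschitz constant is at most $8M$ times the number of leaves. Each $\mu_i$ is, up to a fixed sign, a product of node values. Hence $(z,\mu)$ and $\nabla_vW$ are admissible, and Lemma 3.1 applies. □

### 3.2 *A multiscale approximation of the objective*

We use several shifted grids so that one of them always locates $x$ unambiguously, a device related to the sampling argument of Daskalakis *et al.* (2009). For $j\ge-1$, $0\le l<M$ and $1\le k\le n$, put

$$r_j=2^{-j},\qquad t_{j,l,k}=x_k+r_j(1-l/M),\qquad d_{j,l}=\min_k\operatorname{dist}(t_{j,l,k},r_j\mathbb Z).$$

The *walls* of grid $(j,l)$ are the points where $d_{j,l}=0$, and its *cells* are the open cubes between them. For given $j$ and $x$, each coordinate is closer than $r_j/(2M)$ to a wall for at most one $l$. Since $M>n$,

$$d_{j,l}(x)\ge r_j/(2M)\quad\text{for some }l.\tag{3.7}$$

The *sample point* of a cell is the projection of its lowest corner onto $[0,1]^n$. It lies within $\sqrt n\,r_j$ of every point of the cell that belongs to $[0,1]^n$.

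**LEMMA 3.4** Suppose that AS1 and AS2 hold. Then there is a function $\tilde f$ whose gradient is generated on $[0,1]^n$ and satisfies $\|\nabla\tilde f-\nabla f\|\le\epsilon/3$ there.

*Proof.* Define

$$v_{j,l,k}=U_{r_j}(t_{j,l,k})/r_j,\qquad\phi_{j,l}=\prod_k\Theta(v_{j,l,k}),\qquad\omega_{j,l}=\phi_{j,l}\prod_{i<l}(1-\phi_{j,i}).$$

The weight $\omega_{j,l}$ is continuously differentiable in $x$, vanishes when $d_{j,l}\le r_j/(4M)$, and satisfies $\|\nabla\omega_{j,l}\|\le8M^2\sqrt n/r_j$. By (3.7), $\sum_l\omega_{j,l}=1$.

Let $J=\lfloor b/2\rfloor$. For $0\le j\le J$ we have $2^{-b}\le r_j^2$, and the sample points lie on the grid of AS2. On a cell of grid $(j,l)$ with sample point $\xi$, let $T_{j,l}(x)=\hat f(\xi)+\langle\hat g(\xi),x-\xi\rangle$. Taylor's theorem gives

$$|T_{j,l}-f|\le3nr_j^2,\qquad\|\nabla T_{j,l}-\nabla f\|\le2\sqrt n\,r_j.\tag{3.8}$$

Set $\tilde f=\sum_l\omega_{J,l}T_{J,l}$. Since $\sum_l\nabla\omega_{J,l}=0$, we obtain

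$$\|\nabla\tilde f-\nabla f\|\le2\sqrt n\,r_J+24M^3n^{3/2}r_J\le200n^5r_J\le\epsilon/3.$$

With $T_{-1,l}=0$, we have the exact decomposition

$$\tilde f=\sum_{j=0}^J\sum_{l,l'}\omega_{j,l}\,\omega_{j-1,l'}\,(T_{j,l}-T_{j-1,l'}).$$

Fix $j,l,l'$ and write $r=r_j$. On the intersection of $[0,1]^n$ with a cell of grid $(j,l)$ and a cell of grid $(j-1,l')$,

$$T_{j,l}-T_{j-1,l'}=r^2\Big(a_0+\sum_ka_kv_{j,l,k}\Big).$$

The coefficients are dyadic rationals computable in polynomial time. By (3.8), or by AS1 when $j=0$, they are $\mathcal O(n)$ in modulus. We expand their positive and negative parts in binary. This expresses $\tilde f$ as a moderate linear combination of functions

$$r^2\beta(x)\,\Phi(v(x)).\tag{3.9}$$

Here $v$ collects the coordinates of levels $j$ and $j-1$, the formula $\Phi$ is $\omega_{j,l}\omega_{j-1,l'}$ or $\omega_{j,l}\omega_{j-1,l'}v_{j,l,k}$, and the digit $\beta(x)\in\{0,1\}$ is constant on each intersection of cells. It suffices to generate the gradient of (3.9).

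Let $u$ denote the unscaled coordinates $r_jv_{j,\cdot,\cdot}$ and $r_{j-1}v_{j-1,\cdot,\cdot}$, and put

$$W(u,z)=r^2\,\Theta(z/r)\,\Phi(v),\qquad Z(x)=\tfrac12\beta(x)\min\big(r,\ 4Md_{j,l}(x),\ 2Md_{j-1,l'}(x)\big).$$

The gradient of $W$ is generated, by Lemma 3.3 and (3.2). The map $Z$ vanishes on the walls across which $\beta$ can change, and is therefore admissible.

If the minimum in $Z$ is less than $r$, then $\Phi$ and its gradient vanish. Otherwise $Z/r\in\{0,\frac12\}$, so that $\Theta(Z/r)=\beta$ and $\Theta'(Z/r)=0$. In both cases $\partial_zW=0$ and $\nu=\nabla_uW=r^2\beta\nabla_u\Phi$.

Each $\nu_k$ is $r$ or $r/2$ times a partial derivative of a formula, whose arguments have Lipschitz constants at most a moderate multiple of $1/r$. Thus $\nu$ is admissible, and $|\nu_k|$ is at most a moderate multiple of $r$. Moreover, $\nu_k=0$ when the corresponding coordinate of $v$ is within $1/(4M)$ of $0$ or $1$. This is because $\Theta'$ vanishes there, and an explicit factor $v_{j,l,k}$ is always accompanied by $\Theta(v_{j,l,k})$. Hence (3.5) holds, and Lemma 3.1 generates the gradient of (3.9). □

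### 3.3 *Stable networks*

A *network* is a system

$$y=(Ay+Bx+c)_+\tag{3.10}$$

with $A$ strictly lower triangular. It has a unique solution $y_*(x)$. We call it *stable* if its dimensions and coefficients are moderate and, for a moderate $\Gamma\ge1$,

$$\|(I-DA)^{-1}\|\le\Gamma\quad\text{for all diagonal }D\text{ with entries in }[0,1].\tag{3.11}$$

**LEMMA 3.5** Let $Y$ be admissible on $[0,1]^n$. Then we can construct a stable network and a moderate affine map $O$ such that $\|O(x,y_*(x))-Y(x)\|\le\delta$ on $[0,1]^n$.

*Proof.* We use real-valued circuits with the gates $\min$, $\max$, $|\cdot|$ and $t\mapsto c\pm t$, where $c$ is moderate. We also allow moderate affine combinations with dyadic coefficients, but only a fixed number of them on any path.

Such a circuit, if of moderate size, gives a stable network. To see this, write

$$\max(a,a')=a'+(a-a')_+,\qquad\min(a,a')=a-(a-a')_+,\qquad|a|=2a_+-a,$$

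and let $y$ list the positive parts. If each positive part is replaced by multiplication by some $D_{ii}\in[0,1]$, every gate becomes nonexpansive in the maximum norm. A unit perturbation of one $y_i$ or one input then changes every wire by a moderate amount. The entries of $(I-DA)^{-1}$ are changes of this kind, and so, for $D=0$, are those of $A$ and $B$. Similarly, the constant terms accumulate only additively along a path.

It remains to approximate each component $h$ of $Y$ by such a circuit. Let $\Lambda$ be a moderate Lipschitz constant for $h$, and fix a finest level $J'$. For $0\le j\le J'$, let $h_{j,l}(x)$ be the value of $h$ at the sample point of the cell of grid $(j,l)$ containing $x$, rounded to a multiple of $r_{J'}$. Let $h_{-1,l}=0$. Then

$$|h_{j,l}(x)-h(x)|\le(\Lambda\sqrt n+1)r_j\qquad(j\ge0).\tag{3.12}$$

Since $0\le t_{j,l,k}\le4$, the folds (3.3) compute $d_{j,l}$ as the least of the numbers $\min(u_p,r_j-u_p)$. We can therefore compute

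$$\Omega_{j,l}=\max_{i\le l}\ \min\big(r_j,\max(0,4Md_{j,i}-r_j)\big),\qquad\Omega_{j,-1}=0.$$

By (3.7), the intervals $I_{j,l}=[\Omega_{j,l-1},\Omega_{j,l}]$ partition $[0,r_j]$. The length $|I_{j,l}|$ is positive only if $d_{j,l}>r_j/(4M)$. Define $h_j=\sum_l|I_{j,l}|\,h_{j,l}/r_j$. By (3.12), $h_{J'}$ has the required accuracy for a moderate $J'$. As $h_{-1}=0$, it suffices to compute each difference $h_j-h_{j-1}$ exactly.

Write $r=r_j$ and let

$$\pi_{l,l'}=\Big(\min\big(\Omega_{j,l},\tfrac12\Omega_{j-1,l'}\big)-\max\big(\Omega_{j,l-1},\tfrac12\Omega_{j-1,l'-1}\big)\Big)_+$$

be the length of $I_{j,l}\cap\frac12I_{j-1,l'}$. Then

$$h_j-h_{j-1}=\sum_{l,l'}\pi_{l,l'}\,\frac{h_{j,l}-h_{j-1,l'}}{r}.\tag{3.13}$$

Suppose that $\pi_{l,l'}>0$. The quotient in (3.13) is then a moderate dyadic rational, by (3.12) and the bound on $h$. By (3.4), for every fold of the two grids, the wire $\min(r,\max(0,4Me_i))$ equals $0$ or $r$ according to the sign of $e_i$. These signs identify both cells. A Boolean circuit of moderate size therefore computes from them the binary digits of the quotient's positive and negative parts.

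We run this circuit on the values $0$ and $r$, using $\min$, $\max$ and $t\mapsto r-t$ for its gates. Its wires lie in $[0,r]$ for every $x$. If an output wire $w$ represents the digit $\beta$, then $\min(\pi_{l,l'},w)=\pi_{l,l'}\beta$, and this minimum is zero whenever $\pi_{l,l'}=0$. Thus (3.13) is a moderate linear combination of such minima, and the whole circuit has the required form. □

### 3.4 *The exact penalty and the main result*

The equation $y=a_+$ is equivalent to $\min(y,y-a)=0$. We penalize it with a multiple of the implicit Lagrangian of Mangasarian & Solodov (1993), namely the spline

$$\psi(s,t)=2st+\tfrac12\big[(s-2t)_+^2+(t-2s)_+^2-s^2-t^2\big].$$

**LEMMA 3.6** Let $e=\min(s,t)$ and $\eta=\partial_s\psi+\partial_t\psi$. Then $\partial_t\psi=D\eta$ for some $D\in[0,1]$, and

$$2|e|\le|\eta|\le4|e|,\qquad s\,\partial_s\psi+t\,\partial_t\psi\ge2e^2.$$

*Proof.* By symmetry, assume that $t\le s$. Then

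$$(\partial_s\psi,\partial_t\psi)=\begin{cases}(0,\ 3t)&\text{if }s\ge\max(2t,t/2),\\(2t-s,\ 2s-t)&\text{if }0<t\le s<2t,\\(4s-2t,\ 4t-2s)&\text{if }t\le s<t/2<0.\end{cases}$$

The two derivatives never have opposite signs, which gives $D$. In the three cases $\eta$ equals $3t$, $s+t$ and $2(s+t)$, which gives its bounds. The last expression in the lemma equals $3t^2$ in the first case, is at least $t\eta$ in the second, and is at least $t(4t-2s)$ in the third. Each of these is at least $2t^2$. □

We can now prove the main result.

**THEOREM 3.7** There is a deterministic polynomial-time algorithm with the following property. Given an instance satisfying AS1 and AS2, it constructs an integer $\kappa$, bounded by a fixed polynomial in $N$, and a quadratic $q$ with rational coefficients that satisfies AS1 on a cube $[0,1]^{n'}$. For every $w\in[0,1]^{n'}$, the vector $x$ of its first $n$ components satisfies

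$$\rho_f(x)\le\kappa\,\rho_q(w)+\epsilon/2.\tag{3.14}$$

*Proof.* Let $E$ and $Y$ generate $\nabla\tilde f$ as in Lemma 3.4, and apply Lemma 3.5 to $Y$. The spline $\tilde E(x,y)=E(x,O(x,y))$ satisfies

$$\|\nabla\tilde E(x,y_*(x))-(\nabla\tilde f(x),0)\|\le\delta',\tag{3.15}$$

where $\delta'$ is a moderate multiple of $\delta$. Our final choice of $\delta$ will ensure that $\delta'\le1$. Let $\Lambda\ge1$ be a moderate Lipschitz constant for $\nabla\tilde E$, and let $C\ge1$ be a moderate bound for $\|Bx+c\|$ on the cube. With $a=Ay+Bx+c$, define

$$\Psi(x,y)=\sum_i\psi(y_i,y_i-a_i),\qquad H=\tilde E+5\Lambda\Gamma^2\,\Psi,\qquad e=y-a_+ .$$

We first compare the gradients of $H$ and $\tilde f$. For a suitable diagonal $D'$ with entries in $[0,1]$, we have $y-y_*=e+D'A(y-y_*)$. Applying (3.11) to this identity and to (3.10) gives

$$\|y-y_*\|\le\Gamma\|e\|,\qquad\|y_*\|\le\Gamma C.\tag{3.16}$$

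By Lemma 3.6, there are a vector $\eta$ and a diagonal $D$ with entries in $[0,1]$ such that

$$\nabla_y\Psi=(I-DA)^T\eta,\qquad\nabla_x\Psi=-B^TD\eta,\qquad2\|e\|\le\|\eta\|\le4\|e\|.$$

Using (3.11), (3.15) and (3.16), we deduce that

$$\|\nabla_yH\|\ge10\Lambda\Gamma\|e\|-\Lambda\Gamma\|e\|-\delta'\ge\|e\|-\delta'$$

and that $\|\nabla_xH-\nabla\tilde f\|\le\delta'+(\Lambda\Gamma+20\Lambda\Gamma^2\|B\|)\|e\|$. Hence, for a moderate $\kappa_1$, all $x\in[0,1]^n$ and all $y$,

$$\|\nabla_xH(x,y)-\nabla\tilde f(x)\|\le\kappa_1\big(\|\nabla_yH(x,y)\|+\delta\big).\tag{3.17}$$

We next impose the bounds $|y_i|\le5\Gamma C+1$, and let $\rho_H$ refer to the resulting box in $(x,y)$. Suppose that $\|y\|\ge5\Gamma C$. Then (3.16) gives $\|e\|\ge4C$ and $\|y\|\le2\Gamma\|e\|$. The last inequality of Lemma 3.6 yields

$$\langle\nabla_y\Psi,y\rangle\ge2\|e\|^2+\langle D\eta,Bx+c\rangle\ge2\|e\|^2-4C\|e\|\ge\|e\|^2.$$

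Since $\|\nabla_y\tilde E\|\le2\Lambda\Gamma\|e\|$, it follows that $\langle\nabla_yH,y\rangle\ge\Lambda\Gamma^2\|e\|^2\ge1$. The step $(0,-y)$ is feasible, and $\nabla H$ is moderately bounded on the box. By (2.3), therefore, $\rho_H\ge1/\kappa_2$ for a moderate $\kappa_2\ge1$.

Consequently, if $\rho_H<1/\kappa_2$, every $y_i$ is at distance more than one from its bounds, and (2.2) gives $\|\nabla_yH\|\le\rho_H$. Nonexpansiveness of the projector, (3.17) and Lemma 3.4 then give

$$\rho_f(x)\le\kappa_3\big(\rho_H(x,y)+\delta\big)+\epsilon/3\tag{3.18}$$

for a moderate $\kappa_3\ge\kappa_2$. If $\rho_H\ge1/\kappa_2$, then (3.18) holds as well, because $\rho_f\le1$.

We finally remove the positive parts. Since $-t_+^2=(-t)_+^2-t^2$, we may write $H=q_0+\sum_ic_i(\ell_i)_+^2$, with $q_0$ quadratic and all $c_i>0$. Let $S\ge1$ be a moderate bound for the $|\ell_i|$ on the box, and define

$$\tilde q(x,y,s)=q_0+\sum_ic_i(\ell_i+s_i)^2,\qquad0\le s_i\le S.$$

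At $s_i=s_i^*:=(-\ell_i)_+$, the gradient of $\tilde q$ in $(x,y)$ equals $\nabla H$. For general $s$, formula (2.2) shows that the $s_i$ component of the projected gradient has modulus at least $\min(1,2c_i)|s_i-s_i^*|$. Thus

$$2c_i|s_i-s_i^*|\le\max(1,2c_i)\,\rho_{\tilde q}.$$

It follows that $\|\nabla_{x,y}\tilde q-\nabla H\|$, and hence $\rho_H$, is at most a moderate multiple of $\rho_{\tilde q}$.

Map the intervals of $y$ and $s$ affinely onto $[0,1]$, and divide $\tilde q$ by a moderate constant so that the result $q$ satisfies AS1. The lengths of these intervals are moderate and at least one. By (2.2), the criticality measure therefore changes by at most a moderate factor, and (3.18) becomes

$$\rho_f(x)\le\kappa\big(\rho_q(w)+\delta\big)+\epsilon/3$$

with $\kappa$ moderate. Take $\delta=2^{-c_0N}$ for a sufficiently large absolute constant $c_0$. Then $\delta'\le1$ and $\kappa\delta\le\epsilon/6$, and every moderate quantity is polynomial in $N$. □

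## 4. Worst-case running-time complexity

Let $\mathcal G$ be the class of instances satisfying AS1 and AS2. Let $\mathcal H$ be the subclass in which the Hessian is also Lipschitz continuous with constant one. Let $\mathcal Q$ be the class of quadratics on unit cubes that satisfy AS1 and are given by their rational coefficients, together with a tolerance.

For such a class $\mathcal C$, we define $\alpha_\rho(\mathcal C)$ as the infimum of the numbers $\alpha\ge0$ with the following property: some randomized algorithm finds a feasible point of polynomial encoding length with $\rho_f\le\epsilon$, with probability at least $2/3$, in time

$$\operatorname{poly}(N)\,\epsilon^{-\alpha}.$$

We define $\alpha_\chi(\mathcal C)$ in the same way. The polynomial is arbitrary, so any polynomial-time computation, such as a factorization or the solution of a convex quadratic program, counts as a single step.

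### 4.1 *One exponent for all the smoothness classes*

**THEOREM 4.1** We have

$$\alpha_\rho(\mathcal Q)=\alpha_\rho(\mathcal H)=\alpha_\rho(\mathcal G)=:\alpha_*\le2\qquad\text{and}\qquad\alpha_\chi(\mathcal Q)\ge\alpha_*/2.$$

*Proof.* A quadratic can be converted in polynomial time into a circuit satisfying AS2. Hence $\alpha_\rho(\mathcal Q)\le\alpha_\rho(\mathcal H)\le\alpha_\rho(\mathcal G)$.

Conversely, Theorem 3.7 solves an instance of $\mathcal G$ through one instance of $\mathcal Q$, of length $\operatorname{poly}(N)$ and with a tolerance between $\epsilon/(4\kappa)$ and $\epsilon/(2\kappa)$. Since $\kappa$ is polynomial in $N$, the exponent is unchanged.

Under AS1, a projected-gradient step of unit stepsize decreases $f$ by at least $\rho_f^2/2$. The error in $\hat g$ and rounding to the grid change this decrease by at most $(1+\sqrt n)2^{-b}\le10^{-5}\epsilon^2$. The computed step therefore has length at most $\epsilon/2$ within $\mathcal O(\epsilon^{-2})$ iterations, and then $\rho_f\le\epsilon$. Thus $\alpha_*\le2$.

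The last claim follows from the first inequality in (2.4). □

The same exponent governs general convex constraints with an inexpensive projector.

**COROLLARY 4.2** Consider problems (2.1) in which $\mathcal F\subseteq[0,1]^n$ and $f$ satisfies AS1. Suppose that $f$, $\nabla f$ and the restriction of $P_{\mathcal F}$ to $[-1,2]^n$ are given by circuits whose grid spacing and error are at most $(\epsilon/(2n))^{c}$, for a sufficiently large absolute constant $c$. Then the exponent for computing a point within distance $\epsilon$ of some $y\in\mathcal F$ with $\rho_f(y)\le\epsilon$ is $\alpha_*$.

*Proof.* The exponent is at least $\alpha_\rho(\mathcal Q)$, since $\mathcal F$ may be the cube and $\rho_f$ is Lipschitz continuous with constant three.

For the converse, consider the scaled Moreau envelope

$$F(x)=\frac1{6n}\min_{y\in\mathcal F}\big[f(y)+\|y-x\|^2\big],\qquad x\in[0,1]^n.$$

The minimizer $y(x)$ is the fixed point of $y\mapsto P_{\mathcal F}[x-\frac12\nabla f(y)]$, which is a contraction with factor $\frac12$. Thus $y(x)$ is Lipschitz continuous with constant two, and $\nabla F(x)=(x-y(x))/(3n)$. It follows that $F$ satisfies AS1. Iterating the contraction $\mathcal O(\log(2n/\epsilon))$ times gives a circuit for $F$ that satisfies AS2 with a tolerance between $\epsilon/(12n)$ and $\epsilon/(6n)$.

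Since $x-\nabla F(x)$ lies in the cube, $\rho_F(x)=\|x-y(x)\|/(3n)$. Optimality of $y=y(x)$ gives $y=P_{\mathcal F}[y-\nabla f(y)+2(x-y)]$, whence

$$\rho_f(y)\le2\|x-y\|=6n\rho_F(x).$$

It therefore suffices to solve the instance $F$ of $\mathcal G$ and to approximate $y(x)$. □

### 4.2 *Conditional lower bounds*

We now relate these exponents to the following *line problem*. Its input, of length $s$, consists of an integer $T$ in binary, a string $a_{\rm init}\in\{0,1\}^k$ and two circuits. The first declares certain strings $a\in\{0,1\}^k$ *valid at time* $\tau$, and $a_{\rm init}$ is valid at time $0$. The second computes a successor $S(\tau,a)$. A solution is any of the following:

1. a string valid at time $T$;
2. a string $a$ valid at a time $\tau<T$ such that $S(\tau,a)$ is not valid at time $\tau+1$;
3. two distinct strings valid at the same time.

Following the successors gives a solution in at most $T$ steps. Let $\beta_*\le1$ be the infimum of the numbers $\beta\ge0$ for which a randomized algorithm solves the problem in time $\operatorname{poly}(s)T^\beta$. Our hypothesis is the following.

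AS3. The exponent of the line problem is $\beta_*=1$.

This hypothesis is unproved. The problem is a variant of those studied by Bitansky *et al.* (2015) and Fearnley *et al.* (2020). The continuous verifiable delay functions of Ephraim *et al.* (2020) are cryptographic constructions aimed at hardness of this kind.

The black-box version of AS3 is true. Take one independent random valid string for each positive time, with $2^k\gg T$, and let $S$ return the zero string on invalid inputs. An algorithm making fewer than $T$ queries then succeeds only by guessing a string it has not been shown.

We encode the line problem in a smooth function. The construction combines gating, as in the chains of Carmon *et al.* (2020), with a hierarchy of checkpoints in the manner of Bennett (1989).

Fix $p\in\{1,2\}$ and an integer $d\ge1$. Let $R\ge64$ be the least power of $64$ with $R^d\ge T$, and put $A_j=(4096R)^j$. We extend the line beyond time $T$ by keeping the same valid strings and setting $S(\tau,a)=a$ for $\tau\ge T$. The variables are *registers* $z_{j,i}\in\mathbb R^k$, for levels $j=1,\dots,d$ and $i=1,\dots,R$.

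Let $D_\tau(z)$ be the minimum of $\frac14$ and the squared distance from $z$ to the strings valid at time $\tau$. It is computed by testing the one string nearest to $z$. Let $\varsigma(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ and $1$ on either side, so that $0\le\varsigma'\le2$. Define

$$\theta_{\rm in}(D)=1-\varsigma(32D-1),\qquad\theta_{\rm out}(D)=\varsigma(16D-1),\qquad\theta(D)=(1-4D)^3,$$

$$K(z,a)=\Big(1-\frac{\|z-a\|^2}{18k}\Big)_+^3,\qquad C(z)=\sum_{l=1}^k\big(|z^{(l)}|-1\big)_+^{p+1}.$$

We define recursively a reward $G_j(\tau,a;z)$, which also depends on the registers of levels $1,\dots,j$. Let $G_0(\tau,a;z)=K(z,S(\tau,a))$ and

$$G_j(\tau,a;z)=\sum_{i=1}^R\gamma_{i-1}\Big[A_j\theta(D_i)+\theta_{\rm out}(D_i)\,G_{j-1}(\tau_{i-1},a_{i-1};z_{j,i})\Big]+\gamma_RA_jK(z,a_R).\tag{4.1}$$

Here $a_0=a$, the string $a_i$ is one nearest to $z_{j,i}$, and

$$\tau_i=\tau+iR^{j-1},\qquad D_i=D_{\tau_i}(z_{j,i}),\qquad\gamma_i=\prod_{l=1}^{i}\theta_{\rm in}(D_l).$$

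The string $a_i$ is locally constant on the support of $\gamma_i$, so $G_j$ is twice continuously differentiable and piecewise polynomial. Since $\theta_{\rm in}\theta_{\rm out}=0$, at most one of the weights $\gamma_{i-1}\theta_{\rm out}(D_i)$ is nonzero. By induction,

$$0\le G_j\le2RA_j,\qquad\|\nabla_zG_j\|\le A_j.\tag{4.2}$$

**LEMMA 4.3** Suppose that $a$ is valid at time $\tau$. For any rational values of the registers, we can compute in polynomial time one of the following:

(a) a solution of the line problem;

(b) a string $a^*$, valid at time $\tau+R^j$, such that $G_j(\tau,a;z)-A_jK(z,a^*)$ does not depend on $z$;

(c) a register $z'$ of a level $j'\le j$ and a string $a'\ne z'$ such that moving $z'$ towards $a'$ at unit speed increases $G_j-A_{j'}C(z')$ at a rate of at least $A_{j'-1}/(36k)$.

*Proof.* Moving a register $z'$ along $a'-z'$, for any string $a'$, decreases $C(z')$ at a rate of at least $2C(z')\ge0$. We use this throughout.

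For $j=0$, either $S(\tau,a)$ is valid at time $\tau+1$ and (b) holds, or (a) holds. Let $j\ge1$. If all $D_i\le\frac1{32}$, then $\gamma_R=1$ and (b) holds with $a^*=a_R$. Otherwise let $i$ be the first index with $D_i>\frac1{32}$, and put $z'=z_{j,i}$. Then $\gamma_{i-1}=1$, and $a_{i-1}$ is valid at time $\tau_{i-1}$.

Suppose first that $D_i\le\frac18$. Moving $z'$ along $a_i-z'$ decreases $D_i$ at rate $2D_i$. The term $A_j\theta(D_i)$ increases at a rate of at least $6A_jD_i\ge768RA_{j-1}$. By (4.2), the term containing $\theta_{\rm out}(D_i)$ decreases at a rate of at most $17RA_{j-1}$. Earlier terms of (4.1) are unchanged, and later ones do not decrease. As $\|a_i-z'\|\le1$, (c) holds.

Suppose now that $D_i>\frac18$. As a function of $z'$ and the lower levels, $G_j$ is locally a constant plus

$$A_j\theta(D_i)+G_{j-1}(\tau_{i-1},a_{i-1};z').$$

We apply the induction hypothesis to the last term. Outcomes (a) and (c) carry over to $G_j$.

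In outcome (b) we obtain a string $a^*$ valid at time $\tau_i$. If $D_i<\frac14$ and $a_i\ne a^*$, we have two valid strings and (a) holds. Otherwise, moving $z'$ along $a^*-z'$ does not decrease $\theta(D_i)$. Let $\ell=\|a^*-z'\|$, which exceeds $\frac13$.

If $\ell^2\le9k$, then $A_{j-1}K(z',a^*)$ increases at a rate of at least $A_{j-1}\ell^2/(12k)$. If $\ell^2>9k$, then $K$ does not decrease, and some component of $z'$ satisfies $|z'^{(l)}|-1\ge\ell/(3\sqrt k)>1$. The term $-A_jC(z')$ then increases at a rate of at least $2A_j\ell/(3\sqrt k)$. Dividing by $\ell$ gives (c) in both cases. □

**THEOREM 4.4** We have $\alpha_\chi(\mathcal G)\ge2\beta_*$ and $\alpha_\chi(\mathcal H)\ge\frac32\beta_*$. In particular, if AS3 holds, then

$$\alpha_\rho(\mathcal Q)=\alpha_\rho(\mathcal H)=\alpha_\rho(\mathcal G)=2,\qquad\alpha_\chi(\mathcal H)\ge\tfrac32,\qquad\alpha_\chi(\mathcal Q)\ge1.$$

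*Proof.* Below, $c$ denotes absolute constants and $c_d$ denotes constants depending only on $d$. Let $\sigma_j=(A_j/A_d)^{1/(p+1)}$, which is a power of two. On the unit cube of dimension $n=dRk$, define

$$x_{j,i}=\tfrac12\mathbf 1+\tfrac14\sigma_jz_{j,i},\qquad f(x)=\frac1{\kappa A_d}\Big[\sum_{j,i}A_jC(z_{j,i})-G_d(0,a_{\rm init};0)\Big],$$

where $\kappa$ is a normalizing integer.

We first bound the derivatives. Expanding (4.1), write $G_d=\sum_{j=0}^dH_j$, where $H_j$ collects the terms with coefficient $A_j$. The function $H_j$ depends only on levels at least $j$. It is a sum of products, each consisting of one weight $\gamma_{i-1}\theta_{\rm out}(D_i)$ from every higher level and one of at most $R+1$ terms of level $j$.

Apart from the coefficient $A_j$, each factor has partial derivatives up to order three bounded, almost everywhere, by an absolute constant. At every level that is not differentiated, the weights sum to at most one. The partial derivatives of $H_j$ up to order three are therefore at most $cR^4A_j$.

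In the variables $x$, those of order at most $p+1$ are multiplied by at most $64\sigma_j^{-(p+1)}=64A_d/A_j$. Furthermore, $A_jC(z_{j,i})/A_d$ is a sum of terms $(4|x_l-\frac12|-\sigma_j)_+^{p+1}$. Hence some $\kappa\le c_d(Rk)^c$ makes $f$ satisfy AS1 and, when $p=2$, makes its Hessian Lipschitz continuous with constant one.

Now apply Lemma 4.3 with $j=d$ at any rational $x$. Outcomes (a) and (b) solve the line problem. In outcome (c), the string $a'$ corresponds to a point of $[\frac12,\frac34]^k$. The ray towards it thus remains feasible for a length of at least $\frac14$, and

$$\chi_f(x)\ge\frac{A_{j'-1}}{36k\,\kappa A_d\,\sigma_{j'}}\ge\frac{A_d^{-p/(p+1)}}{2^{18}Rk\kappa}.$$

Let $\epsilon$ be the largest power of two strictly below the last quantity. Every point with $\chi_f\le\epsilon$ then yields a solution of the line problem. Since $R\le64T^{1/d}$, we have $A_d\le c_dT$, and so

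$$\epsilon^{-1}\le c_d(Rk)^c\,T^{p/(p+1)}.$$

Evaluating $f$ and $\nabla f$ requires at most one recursive call per level, because a weight that vanishes has zero gradient. A circuit satisfying AS2 can therefore be constructed in time $c_d(Rs)^c$.

An algorithm with running time $\operatorname{poly}(N)\epsilon^{-\alpha}$ consequently solves the line problem in time

$$\operatorname{poly}(s)\,T^{\alpha p/(p+1)+c'/d},$$

where $c'$ depends on the algorithm but not on $d$. As $d$ is arbitrary, $\beta_*\le\alpha p/(p+1)$. The cases $p=1$ and $p=2$ give the first two claims. By (2.4), $\alpha_*\ge\alpha_\chi(\mathcal G)$, and the remaining claims follow from Theorem 4.1. □

## 5. Conclusions and perspectives

We have shown that a quadratic with simple bounds can simulate any objective with Lipschitz gradient that is given by a circuit on the unit cube. The simulation introduces no spurious critical points and loses only a polynomial factor in accuracy. For the projected-gradient measure, a single running-time exponent thus governs bound-constrained quadratic programs, problems with Lipschitz Hessian, and problems with Lipschitz gradient over convex subsets of the cube with a computable projector.

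Under AS3 this exponent is two. The $\mathcal O(\epsilon^{-3/2})$ evaluation bound then cannot be attained with polynomial work per evaluation, whatever subproblem is used. This does not diminish the value of cubic regularization when evaluations dominate the cost, since the hard instances are quadratics, which a single second-order evaluation determines.

Several questions remain. The equality of the exponents is unconditional, but their value rests on AS3, and it would be desirable to weaken that hypothesis. For the measure $\chi$ we have proved only lower bounds, and we do not know whether $\alpha_\chi(\mathcal Q)=\alpha_*/2$ holds unconditionally. Finally, the polynomials in Theorem 3.7 have high degree, so the joint dependence of the running time on dimension and accuracy is still to be determined.
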